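\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\title{Convergence of the ALIF inner loop\\ for convex filters and slowly varying lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Local Iterative Filtering (ALIF) extracts a component of a nonstationary signal by repeatedly subtracting a moving average whose length changes from point to point. Since its introduction, it has been an open problem to find conditions on the filter and on a nonconstant length function that guarantee the convergence of this inner loop.

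We prove that the inner loop converges for every signal if the filter $k$ is convex on the positive half-line and the length function has Lipschitz constant at most $2/5$. The classical double average filter is included. The result holds for the continuous method, and for the discrete method if the length is at least $2k(0)$ samples. In a weighted norm, the iterates never exceed twice the input and the $m$th update is $O(m^{-1/2})$, with absolute constants. A damped iteration converges for every Lipschitz constant below $1$.

We also show, with Dirichlet boundary conditions, that restrictions of both kinds are needed. Every continuous filter with $k(0)>0$ diverges for some smooth length function. Every $C^3$ double convolution filter diverges for some long length function of arbitrarily small slope, and the cubic B-spline diverges for short linear ones.
\end{abstract}

\section{Introduction}

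The Empirical Mode Decomposition \cite{EMD} splits a signal into oscillatory components, the Intrinsic Mode Functions (IMFs), by subtracting a local mean over and over. In Iterative Filtering (IF) \cite{LWZ} the local mean is the convolution with a fixed filter. The iteration is then diagonalized by the Fourier transform, and it converges when the transform of the filter is nonnegative. This is the case for double convolution filters, whose prototype is the triangular, or double average, filter. A fixed filter cannot follow a chirp, so Cicone, Liu and Zhou \cite{CLZ} let its length depend on the point. The resulting method is Adaptive Local Iterative Filtering (ALIF).

The ALIF moving average is in general neither translation invariant nor normal. In \cite[Section~3]{CLZ} it is observed experimentally that the length has to vary slowly, and an a posteriori criterion is proved. Finding a priori conditions for convergence is left there as a fundamental open question. Cicone, Garoni and Serra-Capizzano \cite{CGS} computed the asymptotic eigenvalue distribution of the ALIF matrices and obtained a necessary condition on their spectral symbol. Barbarino and Cicone \cite{BC} extended the distribution result and showed with a $3\times3$ matrix that the condition is not sufficient. They concluded by asking whether ALIF can be proved to converge at all. A distribution result cannot decide this, because it ignores $o(n)$ eigenvalues and one of them is enough for divergence.

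Other works have restricted the number of iterations or changed the algorithm. Cicone and Wu \cite{CW} described $m$ steps of ALIF with a Gaussian kernel on signals modulated at rate $\ve$, with an error bound that contains the factor $\ve2^m$. In \cite{BC2}, convergence is obtained by replacing the moving average $K$ with $K^TK$, or by resampling the signal and applying IF. The first remedy has also been used on the sphere \cite{BCC}, and a similar one appears in statistics, where the same iteration is known as $L_2$ boosting \cite{CHM}. For ALIF itself we know of no earlier a priori convergence theorem covering general slowly varying lengths.

Here we prove such a theorem for the filters that are convex on $[0,\infty)$. The only requirements on the length function are that its Lipschitz constant be at most $2/5$ and, in the discrete case, that it span at least $2k(0)$ samples. For the triangular filter the length is the local period of the component to be extracted. This period may therefore change by $40\%$ from one oscillation to the next, and it may be as short as two samples. We then give counterexamples when the bound on the slope is removed, and when convexity is replaced by the double convolution property. All results concern the inner loop, with the length function fixed during the loop as in \cite{BC}.

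Section~\ref{sec:tools} collects the operator theory that we use. Section~\ref{sec:ALIF} describes the method and poses two questions, which are answered in Sections~\ref{sec:Q1} and~\ref{sec:Q2}. Appendix~\ref{sec:app} contains the technical results, in particular the two identities on which the convergence proof rests.

\section{Spectral analysis tools}\label{sec:tools}

All Hilbert spaces are complex. We write $\|T\|$ for the operator norm and $\|T\|_2$ for the Hilbert--Schmidt norm.

\subsection{Numerical range}

The numerical range of a bounded operator $T$ is $W(T)=\{\langle Tf,f\rangle:\|f\|=1\}$. Its use in stability proofs goes back to Lax and Wendroff \cite{LW}. We need the following case of a theorem of Okubo and Ando.

\begin{theorem}[\cite{OA}]\label{thm:OA}
If $W(T)$ lies in the closed unit disk, there is an invertible $S$ with $\|S\|\|S^{-1}\|\le2$ and $\|S^{-1}TS\|\le1$.
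\end{theorem}

We combine it with the usual argument for averaged contractions.

\begin{lemma}\label{lem:abstract}
Let $K$ be a bounded operator such that
\begin{equation}\label{eq:disk}
|z|^2\le\tfrac{100}{51}\re z\qquad\forall z\in W(K),
\end{equation}
and let $g_{m+1}=(I-K)g_m$. Then $\|(I-K)^m\|\le2$ and $\|g_{m+1}-g_m\|\le15\,m^{-1/2}\|g_1\|$ for every $m\ge1$. Moreover, $g_m$ converges to the orthogonal projection of $g_1$ on $\ker K$.
\end{lemma}
\begin{proof}
Let $\rho=50/51$ and $T=I-K/\rho$. By \eqref{eq:disk}, $W(T)$ lies in the closed unit disk. Hence $T$ is a contraction for a Hilbert norm $|\cdot|$ with $\|f\|\le|f|\le2\|f\|$. Since $I-K=(1-\rho)I+\rho T$,
\[
|(I-K)f|^2=(1-\rho)|f|^2+\rho|Tf|^2-\rho(1-\rho)|f-Tf|^2\le|f|^2-\tfrac1{50}|Kf|^2 .
\]
This gives the first bound, and also $\sum_m|Kg_m|^2\le50|g_1|^2$. The terms of the series are nonincreasing because $Kg_{m+1}=(I-K)Kg_m$. Thus $m\|Kg_m\|^2\le200\|g_1\|^2$, which gives the second bound.

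The two bounds show that $(I-K)^m\to0$ strongly on the closure of the range of $K$. The orthogonal complement of that range is $\ker K^*$, which equals $\ker K$ because $K+K^*$ is positive semidefinite.
\end{proof}

\subsection{Compact operators}

The following facts can be found in \cite{Kato} and \cite{Simon}, respectively.
\begin{enumerate}[leftmargin=30pt]
\item[\textbf{C\,1.}] Let $T,T'$ be compact. Let $\Gamma$ be a circle in the resolvent set of $T$ that encloses an eigenvalue of $T$ and does not enclose $0$. If $\|T'-T\|\max_{z\in\Gamma}\|(z-T)^{-1}\|<1$, then $\Gamma$ encloses an eigenvalue of $T'$.
\item[\textbf{C\,2.}] If $T$ is Hilbert--Schmidt, its eigenvalues satisfy $\sum_j|\lambda_j|^2\le\|T\|_2^2$, and $\tr(T^2e^{-\theta T})=\sum_j\lambda_j^2e^{-\theta\lambda_j}$ for every $\theta\in\R$.
\end{enumerate}

\section{The ALIF method}\label{sec:ALIF}

\subsection{Terminology}

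A filter is an even, nonnegative, bounded, measurable function $k$ with support in $[-1,1]$ and integral $1$. We set $\hat k(\tau)=\int k(t)e^{\ii\tau t}\dd t$. A double convolution filter is a filter of the form $k=w\star w$, with $w$ a filter. It satisfies $\hat k\ge0$.

We call a filter \emph{convex} if it is continuous and its restriction to $[0,\infty)$ is convex. Examples are the triangular filter $(1-|t|)_+$ and, more generally, $\frac{p+1}2(1-|t|)_+^p$ with $p\ge1$. As in P\'olya's criterion \cite{Polya}, a convex filter is a mixture of triangular ones:
\begin{equation}\label{eq:polya}
k(t)=\int_{(0,1]}\frac{(r-|t|)_+}{r^2}\dd\mu(r),
\end{equation}
where ${\rm d}\mu(r)=r^2\dd k'(r)$ is a probability measure. In particular $k(0)\ge1$.

A length function is a continuous function $\ell:[0,1]\to(0,\infty)$. Its \emph{slope} is its Lipschitz constant.

\subsection{The continuous and the discrete method}

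Given a signal $g_1$, a filter and a length function, the inner loop of ALIF computes
\begin{equation}\label{eq:loop}
g_{m+1}=(I-K)g_m,\qquad (Kg)(x)=\int_0^1k\Bigl(\frac{x-y}{\ell(x)}\Bigr)\frac{g(y)}{\ell(x)}\dd y,
\end{equation}
until $g_{m+1}-g_m$ is small. The last iterate is taken as an IMF. The outer loop subtracts it from the signal and starts again with a new length function.

The discrete method works on the nodes $x_i=i/(n-1)$ and replaces $K$ by
\[
K_n=\left[\frac{k((i-j)/L_i)}{L_i}\right]_{i,j=0}^{n-1},\qquad L_i=(n-1)\ell(x_i).
\]
Here $L_i$ is the length measured in samples. By the slope we now mean $\max_i|L_{i+1}-L_i|$, which does not exceed the slope of $\ell$.

These formulas impose homogeneous Dirichlet conditions, as in \cite{BC}. With periodic conditions, as in \cite{BC2}, the signal and the length are periodic with a common period, and the moving average is an integral over $\R$ or a sum over $\Z$. The slope is then computed on the whole line.

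To treat all cases together, let $(X,\nu)$ be either $\R$ with the Lebesgue measure or $\Z$ with the counting measure. In the first case put $L=\ell$. In the second let $L$ be the piecewise linear function with $L(i)=L_i$. For Dirichlet conditions, extend $L$ to $\R$ by repeated reflection. Then $L$ is always positive and periodic, with an integer period if $X=\Z$, and its slope is unchanged. We use the inner product
\[
\langle f,g\rangle_L=\int f\,\overline g\,L^2\dd\nu
\]
and its norm $\|\cdot\|_L$. For periodic signals the integral is taken over one period.

\subsection{Questions}

The open problem of \cite{CLZ,BC} has a positive and a negative side.

\begin{question}\label{q1}
Are there filters for which a bound on the slope guarantees the convergence of the inner loop?
\end{question}

\begin{question}\label{q2}
Is there a filter for which no bound on the slope is needed? Is a small slope enough for every double convolution filter?
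\end{question}

\section{Question 1}\label{sec:Q1}

For the triangular filter, $L^2Kf$ is a second difference with step $L(x)$ of a second primitive of $f$. This links ALIF to two Markov chains, both of which jump from $x$ to $x\pm L(x)$.

In the first chain the two jumps have probabilities $(1\pm L'(x))/2$. It preserves the Lebesgue measure, and $\re\langle Kf,f\rangle_L$ turns out to be its Dirichlet form, evaluated on the primitive of $f$. In the second chain the jumps are equally likely. Its stationary measure gives weights with which the rows of $K$ add up exactly to $1$, and this controls $\im\langle Kf,f\rangle_L$. The precise statements are proved in Appendix~\ref{sec:app}. They lead to our main result.

\begin{theorem}\label{thm:main}
Let $K$ be the continuous or discrete ALIF operator, with Dirichlet or periodic conditions. Suppose that the filter $k$ is convex and that the slope is at most $\ve$. In {\rm(b)} and {\rm(c)} suppose also, in the discrete case, that $L_i\ge2k(0)$ for all $i$.
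\begin{enumerate}[label={\rm(\alph*)}]
\item If $\ve\le1$, then $\re\langle Kf,f\rangle_L\ge0$ for all $f\in L^2$. With Dirichlet conditions the inequality is strict for $f\ne0$, so every eigenvalue of $K$ has positive real part.
\item If $\ve\le2/5$, the inner loop converges in $L^2$ for every signal $g_1\in L^2$. The limit is the $\langle\cdot,\cdot\rangle_L$-orthogonal projection of $g_1$ on $\ker K$, and for every $m\ge1$
\[
\|g_m\|_L\le2\|g_1\|_L,\qquad\|g_{m+1}-g_m\|_L\le\frac{15}{\sqrt m}\|g_1\|_L .
\]
\item If $\ve<1$ and $0<\omega\le\frac34(1-\ve)$, the conclusions of {\rm(b)} hold for the damped iteration $g_{m+1}=(I-\omega K)g_m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $r\in(0,1]$ and compactly supported $f\in L^2(X)$, put
\begin{equation}\label{eq:Q}
M_r(x,y)=(rL(x)-|x-y|)_+,\qquad Q_r(f)=\iint M_r(x,y)f(y)\overline{f(x)}\dd\nu(y)\dd\nu(x).
\end{equation}
By \eqref{eq:polya}, the kernel $A(x,y)=L(x)k((x-y)/L(x))$ equals $\int r^{-2}M_r(x,y)\dd\mu(r)$. We study the numbers
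\begin{equation}\label{eq:z}
z=\iint A(x,y)f(y)\overline{f(x)}\dd\nu(y)\dd\nu(x)=\int\frac{Q_r(f)}{r^2}\dd\mu(r),\qquad\|f\|_L=1 .
\end{equation}
With Dirichlet conditions, every point of the numerical range of $K$ for $\langle\cdot,\cdot\rangle_L$ has this form. With periodic conditions, every such point is a limit of numbers of this form: truncate a periodic signal to $N$ periods and let $N\to\infty$.

By Lemma~\ref{lem:energy}, $\re Q_r(f)>0$ when $\ve\le1$. This proves (a).

Now let $\ve<1$, and let $L\ge2k(0)\ge2$ if $X=\Z$. Set
\[
\gamma=\frac1{1-\ve},\qquad\beta=\frac{\ve(\gamma+1)}2,\qquad\sigma=\sqrt{\tfrac32\bigl(\gamma+\tfrac12\bigr)} .
\]
We claim that
\begin{equation}\label{eq:three}
(\im z)^2\le\gamma\re z,\qquad|\im z|\le\beta,\qquad|z|\le\sigma .
\end{equation}
The first two inequalities hold for each $r^{-2}Q_r(f)$ by Lemmas~\ref{lem:parabola} and~\ref{lem:strip}. They define closed convex sets, so they hold for the average $z$.

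For the third one, \eqref{eq:unimodal} gives $\int A(x,y)\dd\nu(y)\le\frac32L(x)^2$. Moreover $M_r(x,y)\le(rL(y)-|x-y|/\gamma)_+$, so
\[
A(x,y)\le L(y)\,k\Bigl(\frac{x-y}{\gamma L(y)}\Bigr),\qquad\int A(x,y)\dd\nu(x)\le\bigl(\gamma+\tfrac12\bigr)L(y)^2 .
\]
The Cauchy--Schwarz inequality in \eqref{eq:z} now yields $|z|\le\sigma$.

To prove (b) we may take $\ve=2/5$. Then $\gamma=5/3$, $\beta=8/15$ and $\sigma=\sqrt{13}/2>\gamma$. Write $z=u+\ii v$. If $u\le\beta^2/\sigma$, the first inequality in \eqref{eq:three} gives $|z|^2\le(\beta^2/\sigma+\gamma)u$. Otherwise $(u-\sigma)(u-\beta^2/\sigma)\le0$, so $|z|^2\le u^2+\beta^2\le(\sigma+\beta^2/\sigma)u$. Since
\[
\sigma+\frac{\beta^2}\sigma=1.9605\ldots<\frac{100}{51},
\]
condition \eqref{eq:disk} holds in both cases, and Lemma~\ref{lem:abstract} applies.

For (c), note that $\sigma\le\frac32\gamma$. By \eqref{eq:three}, $|z|^2\le(\sigma+\gamma)\re z\le\frac52\gamma\re z$. Hence $|\omega z|^2\le\frac{15}8\re(\omega z)$, and Lemma~\ref{lem:abstract} applies to $\omega K$.
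\end{proof}

In \cite{CGS,BC} the length in samples is a fixed function on $[0,1]$ and $n$ grows. If that function is continuous, the slope tends to $0$. We thus obtain a positive counterpart of \cite[Conjecture~2$'$]{BC}, which was disproved there with a step function.

\begin{corollary}
Let $k$ be convex and let $L_i=\Lambda(x_i)$, where $\Lambda:[0,1]\to[2k(0),\infty)$ is continuous. With Dirichlet conditions, the inner loop of discrete ALIF converges for all large $n$. If $\Lambda$ has Lipschitz constant $C$, it converges for all $n\ge2$ with $n-1\ge5C/2$.
\end{corollary}

\begin{remark}
The constant $1$ in {\rm(a)} is optimal for the inequality stated there. Take the triangular filter and $L_i=1+\ve i$ with $\ve>1$. The principal submatrix of $\diag(L_i^2)K_n$ on the indices $0,d$ has diagonal entries $1$ and $1+\ve d$, and off-diagonal entries $0$ and $1+(\ve-1)d$. Its symmetric part is indefinite for large $d$.

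Some lower bound on $L_i$ is needed in {\rm(b)}. If $L_i<k(0)/2$ for all $i$, then $\tr K_n>2n$, so some eigenvalue has real part larger than $2$.
\end{remark}

With Dirichlet conditions $\ker K=\{0\}$, so the limit of the iteration is zero, even for constant length. The useful output is an iterate at a finite $m$, and this is why the uniform bounds matter. They show that the stopping criterion $\|g_{m+1}-g_m\|_L\le\delta\|g_1\|_L$ is met within $\lceil225/\delta^2\rceil$ steps, whatever the number of samples. They also show that the iterates isolate the fastest chirp. The next proof follows the freezing argument of \cite{CW}, with the bound $2$ on the powers of $I-K$ in place of $2^m$.

\begin{theorem}\label{thm:chirp}
Let $f_p=a_pe^{2\pi\ii\phi_p}$ for $p=0,\dots,N$, with $a_p\in C^1$ and real $\phi_p\in C^2$. Suppose that $f_p$ and $\phi_p'$ are $1$-periodic and that $\phi_0'>0$, and set $\ell=1/\phi_0'$. Suppose that, for some $0<\ve\le2/5$ and $0<d<1$,
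\[
|a_p|\le1,\quad\ell|a_p'|\le\ve,\quad\ell^2|\phi_p''|\le\ve\quad(p\ge0),\qquad\ell|\phi_p'|\le1-d\quad(p\ge1).
\]
Apply continuous periodic ALIF with the triangular filter and length $\ell$ to $g_1=\sum_pf_p+\eta$, where $\eta\in L^2$ is arbitrary. Then, for all $m\ge1$,
\[
\|g_{m+1}-f_0\|_L\le C(q^m+m\ve)\|1\|_L+2\|\eta\|_L,
\]
where $q=1-\hat k(2\pi(1-d))\in(0,1)$ and $C$ depends only on $N$ and $d$.
\end{theorem}
\begin{proof}
We have $|\ell'|\le\ve$, so Theorem~\ref{thm:main}(b) applies, and $\ell(y)\ge\frac35\ell(x)$ for $|y-x|\le\ell(x)$. Put $\kappa_p=\hat k(2\pi\ell\phi_p')$. If $|B|\le b$ and $\ell|B'|\le\ve b$, then freezing $B$ and linearizing $\phi_p$ at $x$ gives
\[
\bigl|K(Be^{2\pi\ii\phi_p})(x)-\kappa_p(x)B(x)e^{2\pi\ii\phi_p(x)}\bigr|\le C\ve b .
\]
Since $\hat k(\tau)=(\sin(\tau/2)/(\tau/2))^2$, we have $\kappa_0=0$. For $p\ge1$ we have $0\le1-\kappa_p\le q$ and $\ell|\kappa_p'|\le C\ve$.

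Let $f_{p,j}=(1-\kappa_p)^jf_p$ and $e_{p,j}=(I-K)f_{p,j}-f_{p,j+1}$. Taking $B=(1-\kappa_p)^ja_p$, we get $|e_{0,j}|\le C\ve$, and $|e_{p,j}|\le C\ve(j+1)q^j$ for $p\ge1$. The result follows from
\[
(I-K)^mf_p=f_{p,m}+\sum_{j=0}^{m-1}(I-K)^{m-1-j}e_{p,j},
\]
because every power of $I-K$ has norm at most $2$.
\end{proof}

In the absence of noise, $O(\log(1/\ve))$ iterations therefore recover $f_0$ with error $O(\ve\log(1/\ve))\|1\|_L$.

\section{Question 2}\label{sec:Q2}

In this section the filter is continuous and the boundary conditions are of Dirichlet type. We call the pair $(k,\ell)$ \emph{unstable} if the operator $K$ in \eqref{eq:loop} has an eigenvalue $\lambda$ with $\re\lambda<0$. Then $|1-\omega\lambda|>1$ for all $\omega>0$, so the inner loop diverges exponentially for some signal, with or without damping.

The same is then true of the discrete method for all large $n$. Indeed, $K_n$ has the same nonzero eigenvalues as the integral operator whose kernel equals $n(K_n)_{ij}$ on $[\frac in,\frac{i+1}n)\times[\frac jn,\frac{j+1}n)$. This kernel converges uniformly to that of $K$, and \textbf{C\,1} applies.

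\subsection{Unrestricted slope}

\begin{theorem}\label{thm:universal}
For every continuous filter with $k(0)>0$ and every $\ell_0>0$, there is a $C^\infty$ length function $\ell\le\ell_0$ such that $(k,\ell)$ is unstable.
\end{theorem}
\begin{proof}
We first build an unstable $5\times5$ matrix, then realize it on five intervals, and finally insert a small copy of these intervals in $[0,1]$.

Let $U=[u_{ij}]_{i,j=0}^4$, where $u_{ij}=1$ if $i=0$ or $j\le i$, and $u_{ij}=0$ otherwise. Let $D=\diag(d_0,\dots,d_4)=\diag(25,1,1,1,1)$. The principal minors of $U$ that avoid the index $0$ are equal to $1$. Those that contain $0$ and another index have two equal rows. Hence
\[
\det(I+zUD)=(1+z)^4+25z=z^4+4z^3+6z^2+29z+1 .
\]
Since $4\cdot6<29$, the Routh--Hurwitz criterion gives a root $z$ with $\re z>0$. It is not real, because the coefficients are positive. So $-1/z$ is a nonreal eigenvalue of $UD$ with negative real part.

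Take $y_j=b^{2j}$, $h_0=b^9$, and $h_i=b^{2i+1}$ for $1\le i\le4$. As $b\to\infty$, the matrix $V=[k((y_i-y_j)/h_i)d_j]_{i,j}$ tends to $k(0)UD$. Fix $b$ so large that $V$ also has a nonreal eigenvalue with negative real part.

For small $\delta>0$ the intervals $I_j=[y_j,y_j+\delta d_jh_j]$ are disjoint. Let $E$ be their union, and let $T$ be the operator on $L^2(E)$ with kernel $k((x-y)/h_i)/h_i$ for $x\in I_i$. Parametrize each $I_j$ by $[0,1]$. As $\delta\to0$, the $(i,j)$ block of the kernel of $T/\delta$ tends uniformly to the constant $V_{ij}h_j/h_i$, and these constants form a matrix similar to $V$. By \textbf{C\,1} we can fix $\delta$ so that $T$ has a nonreal eigenvalue $\lambda$ with $\re\lambda<0$.

For small $s>0$ let $E_s=\frac12+sE\subset[0,1]$. Put $\ell=sh_j$ on $\frac12+sI_j$ and $\ell=\ell_0$ elsewhere. On $L^2(E_s)\oplus L^2([0,1]\setminus E_s)$,
\[
K=\begin{bmatrix}T_s&B_s\\C_s&D_s\end{bmatrix}.
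\]
Here $T_s$ is unitarily equivalent to $T$, and $D_s$ is self-adjoint. Moreover,
\[
\|B_s\|_2^2\le\|k\|_{L^2}^2\int_{E_s}\frac{{\rm d}x}{\ell(x)}=29\,\delta\|k\|_{L^2}^2,\qquad\|C_s\|_2\le\frac{\|k\|_{L^\infty}}{\ell_0}|E_s|^{1/2}\longrightarrow0 .
\]
Take a small circle around $\lambda$ in the open left half-plane that avoids $\R$ and the spectrum of $T$. The block triangular operator obtained by deleting $C_s$ has the eigenvalue $\lambda$, and its resolvent is bounded on the circle uniformly in $s$. By \textbf{C\,1}, $K$ has an eigenvalue inside the circle for small $s$.

Fix such an $s$, small enough that $\ell\le\ell_0$, and mollify $\ell$. The kernels converge boundedly almost everywhere, hence in Hilbert--Schmidt norm. A last application of \textbf{C\,1} concludes the proof.
\end{proof}

\subsection{Double convolution filters}

The filters proposed for ALIF in \cite{CLZ} are infinitely differentiable, whereas a convex filter is never differentiable at the origin. The next result shows that Theorem~\ref{thm:main} cannot hold for a smooth double convolution filter, however small the bound on the slope.

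\begin{theorem}\label{thm:smooth}
Let $k\in C^3(\R)$ be a filter with $\hat k\ge0$, and let $\ve>0$. For all large $R$, the length function $\ell(x)=R-\ve(x-\frac12)^2$, whose slope is $\ve$, makes $(k,\ell)$ unstable.
\end{theorem}
\begin{proof}
Shift the interval to $[-\frac12,\frac12]$. We have $k(t)=k_0-at^2+o(|t|^3)$, where $k_0>0$ and $a>0$ because $\hat k\ge0$. As $R\to\infty$, it follows that $R^3K=\Omega(N+E)$. Here $\Omega$ is the multiplication by $(R/\ell)^3$, $\|E\|=o(1/R)$, and $N$ has kernel
\[
k_0\ell(x)^2-a(x-y)^2=\sum_{i=0}^2u_i(x)y^i,\qquad u_0=k_0R^2-2k_0R\ve x^2+O(1),\quad u_1=2ax,\quad u_2=-a .
\]
Let $t$ range over a compact subinterval of $(0,\infty)$, and put $Z=(I+R\Omega E/t)^{-1}\Omega$. Then $Z\to I$ uniformly in $t$. The number $-t/R^4$ is an eigenvalue of $K$ if and only if $I+(R/t)ZN$ is singular. This happens if and only if
\[
\Delta_R(t):=\det\Bigl(I_3+\frac Rt\,Y\Bigr)=0,\qquad Y_{ij}=\int_{-1/2}^{1/2}(Zu_i)(y)\,y^j\dd y\quad(i,j=0,1,2).
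\]

Expand $\Delta_R$ in the principal minors of $Y$. Those of order one are $O(R^2)$. The minor on $\{0,1\}$ is $\frac16k_0aR^2(1+o(1))$. In a minor that contains the index $2$ we may delete the constant term of $u_0$, since $u_2$ is constant. So the other two minors of order two are $O(R)$. The Gram determinant of $1,x,x^2$ is $1/2160$, and therefore $\det Y=-\frac1{540}k_0a^2\ve R(1+o(1))$. Altogether,
\[
\lim_{R\to\infty}\frac{\Delta_R(t)}{R^4}=\frac{k_0a}{6t^3}\Bigl(t-\frac{a\ve}{90}\Bigr).
\]
The function $\Delta_R$ is real and continuous, so for large $R$ it vanishes near $t=a\ve/90$.
\end{proof}

In Theorem~\ref{thm:smooth} the filter is longer than the signal, as it is in the counterexample of \cite{BC}. Divergence also occurs when the filter is short and the length function is linear.

\begin{theorem}\label{thm:spline}
Let $k=w\star w$ with $w(t)=2(1-2|t|)_+$, that is, the cubic B-spline. For every sufficiently small $\ve>0$ there is $a_\ve>0$ such that $(k,\ell)$ is unstable for $\ell(x)=\ve(x+a)$ whenever $0<a<a_\ve$.
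\end{theorem}
\begin{proof}
Use the variable $v=\ve^{-1}\log(x+a)$, which ranges over an interval of length $T=\ve^{-1}\log(1+1/a)$. The moving average becomes $\int k(t)g(v+\psi_\ve(t))\dd t$, where $\psi_\ve(t)=\ve^{-1}\log(1+\ve t)$. So $K$ is similar to the truncation $C_T$ to this interval of a convolution operator with symbol
\begin{equation}\label{eq:S}
S_\ve(\tau)=\int k(t)e^{\ii\tau\psi_\ve(t)}\dd t .
\end{equation}
The convolution kernel is a compactly supported probability density, bounded uniformly for $\ve\le\frac12$. Hence $\|C_T\|\le1$ and $\|C_T\|_2^2\le c_0T$ with an absolute constant $c_0$.

For $p\ge2$, the integral formula for the trace gives $T^{-1}\tr C_T^p\to\frac1{2\pi}\int S_\ve^p\dd\tau$ as $T\to\infty$. Since $|\tr C_T^p|\le c_0T$, we can sum the exponential series and obtain, for every $\theta>0$,
\[
\lim_{T\to\infty}\frac1T\tr\bigl(C_T^2e^{-\theta C_T}\bigr)=\frac1{2\pi}\int_\R S_\ve^2e^{-\theta S_\ve}\dd\tau .
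\]
If $\ve$ is small, Lemma~\ref{lem:saddle} provides a $\theta>0$ for which the right-hand side exceeds $c_0$. On the other hand, if no eigenvalue of $C_T$ has negative real part, then \textbf{C\,2} gives $|\tr(C_T^2e^{-\theta C_T})|\le c_0T$. So $C_T$ has an eigenvalue with negative real part for all large $T$.
\end{proof}

\section{Conclusions}

The inner loop of ALIF converges a priori when the filter is convex, the slope is at most $2/5$ and, in the discrete case, the length is at least $2k(0)$ samples. This answers the question of \cite{CLZ,BC} without modifying the algorithm, and the hypotheses can be checked in one pass over the lengths. Theorems~\ref{thm:universal}--\ref{thm:spline} show that some restriction on the length is unavoidable for continuous filters with $k(0)>0$, and that the double convolution property, which suffices for IF, does not suffice for ALIF at any positive slope.

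We do not claim that $2/5$ is optimal. In particular, we do not know whether the undamped continuous iteration with the triangular filter converges for every slope up to $1$. The termination of the outer loop, which depends on how the length functions are chosen, is not addressed here.

\appendix
\section{Appendix: Technical results}\label{sec:app}

In the first three subsections $L$ is positive, periodic and $\ve$-Lipschitz, as in Section~\ref{sec:ALIF}. We fix $r\in(0,1]$ and a compactly supported $f\in L^2(X)$. With the notation of \eqref{eq:Q}, we write $h=rL$, $M=M_r$ and $Q=Q_r(f)$. For real $x$ we set
\[
H(x)=\int M(x,y)f(y)\dd\nu(y),\qquad\text{so that}\qquad Q=\int H\overline f\dd\nu .
\]
If $g\ge0$ is first nondecreasing and then nonincreasing, we have
\begin{equation}\label{eq:unimodal}
\sum_{j\in\Z}g(j)\le\int_\R g(t)\dd t+\sup g,
\end{equation}
because each superlevel set of $g$ is an interval.

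\subsection{The real part}

\begin{lemma}\label{lem:energy}
Let $\ve\le1$ and $G(x)=\int_{(-\infty,x]}f\dd\nu$. Then
\begin{equation}\label{eq:energy}
\re Q=\frac12\sum_\pm\int_\R(1\pm h'(x))\,\bigl|G(x\pm h(x))-G(x)\bigr|^2\dd x\ \ge\ \frac14\int_\R|H'(x)|^2\dd x .
\end{equation}
Moreover, $\re Q>0$ if $f\ne0$.
\end{lemma}
\begin{proof}
Put $p_\pm=1\pm h'$, so that $p_\pm\ge0$ and $p_++p_-=2$. For a function $\Phi$ on $\R$ write
\[
\delta_h\Phi(x)=\Phi(x+h(x))-2\Phi(x)+\Phi(x-h(x)).
\]
The maps $x\mapsto x\pm h(x)$ are Lipschitz and nondecreasing. If $\Phi$ is a primitive of a bounded Borel function $\varphi$, the change of variables formula therefore gives
\begin{equation}\label{eq:chain}
(\delta_h\Phi)'(x)=\sum_\pm p_\pm(x)\bigl(\varphi(x\pm h(x))-\varphi(x)\bigr)\quad\text{a.e.}
\end{equation}

The function $F(x)=\int(x-y)_+f(y)\dd\nu(y)$ is a primitive of $G$, and $H=\delta_hF$. So $H$ is Lipschitz, has compact support, and satisfies $H'=p_+d_++p_-d_-$, where $d_\pm(x)=G(x\pm h(x))-G(x)$. Integration by parts gives $Q=-\int H'\,\overline G\dd x$. Now
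\[
-2\re\bigl(d_\pm(x)\overline{G(x)}\bigr)=|d_\pm(x)|^2-\bigl(|G(x\pm h(x))|^2-|G(x)|^2\bigr).
\]
Let $\Phi$ be a primitive of $|G|^2$. By \eqref{eq:chain},
\[
2\re Q=\sum_\pm\int p_\pm|d_\pm|^2\dd x-\int(\delta_h\Phi)'\dd x .
\]
The last integral is zero: $\Phi$ is affine near $\pm\infty$, so $\delta_h\Phi$ has compact support. This proves the identity in \eqref{eq:energy}. The inequality follows from $|p_+d_++p_-d_-|^2\le2(p_+|d_+|^2+p_-|d_-|^2)$.

Suppose that $\re Q=0$. Then $\delta_hF=H=0$. Taking real and imaginary parts, we may assume that $F$ is real. It vanishes near $-\infty$ and is affine near $+\infty$. After a change of sign it is nondecreasing near $+\infty$, so it attains its minimum. Since $\delta_hF=0$, the set of minimum points is invariant under both maps $x\mapsto x\pm h(x)$, and is thus unbounded in both directions. Hence $\min F=0$ and $F$ vanishes near $+\infty$ as well. The same argument now applies to $-F$. So $F=0$ and $f=0$.
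\end{proof}

\subsection{An exact partition of unity}

\begin{lemma}\label{lem:partition}
There is a positive, locally finite measure $\varpi$ on $X$ such that
\begin{equation}\label{eq:partition}
\int M(x,y)\dd\varpi(x)=1\qquad\forall y\in X .
\end{equation}
\end{lemma}
\begin{proof}
Consider the continuous functions $\Phi$ on $X$ that have the period of $h$. If $X=\Z$, extend them to $\R$ by linear interpolation. The operator
\[
P\Phi(x)=\tfrac12\bigl(\Phi(x+h(x))+\Phi(x-h(x))\bigr),\qquad x\in X,
\]
acts on this space, preserves positivity and fixes the constants. By the Krylov--Bogolyubov theorem it has an invariant probability measure on $X$ modulo the period. Let $\varpi$ be its periodic lift, and let $\Theta(y)=\int M(x,y)\dd\varpi(x)$. The function $\Theta$ is continuous, periodic, nonnegative and not identically zero on $X$.

If $X=\R$, let $\Phi$ be smooth. If $X=\Z$, let $\Phi''$ denote the second difference. In both cases $\int M(x,y)\Phi''(y)\dd\nu(y)=2(P\Phi-\Phi)(x)$. Integrating over one period, we get
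\[
\int_{\rm period}\Theta\,\Phi''\dd\nu=2\int_{\rm period}(P\Phi-\Phi)\dd\varpi=0 .
\]
As $\Phi$ is arbitrary, $\Theta$ is a positive constant on $X$. It remains to divide $\varpi$ by this constant.
\end{proof}

We shall need no regularity of $\varpi$.

\subsection{The imaginary part}

In this subsection $\ve<1$, and $L\ge2$ if $X=\Z$. We write $c=1-\ve=1/\gamma$. For $x\in X$ and $s\in\R$, let $\widetilde M(x,s)=M(x,s)$ if $X=\R$, and
\[
\widetilde M(x,s)=\tfrac12\bigl(M(x,\lfloor s\rfloor)+M(x,\lceil s\rceil)\bigr)\qquad\text{if }X=\Z .
\]
By \eqref{eq:partition}, $\int\widetilde M(x,s)\dd\varpi(x)=1$ for every real $s$.

\begin{lemma}\label{lem:hardy}
For every $x\in X$,
\[
\int M(x,y)\frac{|H(y)-H(x)|^2}{h(y)^2}\dd\nu(y)\le\frac1{4c}\int_\R\widetilde M(x,s)|H'(s)|^2\dd s .
\]
\end{lemma}
\begin{proof}
We may take $x=0$ and, by symmetry, consider only $y>0$ and $s>0$. Put $a=h(0)$ and $w(y)=y(a-y)/h(y)^2$ for $0<y<a$. Since $|H(y)-H(0)|^2\le y\int_0^y|H'|^2$, it suffices to show that
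\begin{equation}\label{eq:tail}
\int_{(s,a)}w\dd\nu\le\frac{\widetilde M(0,s)}{4c}\qquad\text{for almost every }s\in(0,a).
\end{equation}
We have $h(y)\ge a-\ve y=(a-y)+cy$. Hence $h(y)^2\ge4cy(a-y)$, that is, $w\le1/(4c)$. This proves \eqref{eq:tail} for $X=\R$.

Let $X=\Z$, and write $a=J+\alpha$ with $J$ an integer and $0<\alpha\le1$. There is nothing to prove if $J=0$. For $J\ge1$ we need a better bound on the last term $w(J)$. Put $b=cJ$. We claim that
\begin{equation}\label{eq:last}
h(J)^2\ge b(1+\alpha)^2 .
\end{equation}
If $b\ge1$, this follows from $h(J)^2\ge(\alpha+b)^2=b(1+\alpha)^2+(b-1)(b-\alpha^2)$. If $b<1$, we use $L\ge2$, which gives $a\le h(J)(1+\ve J/2)$. Since $\ve J=J-b$ and $2(J+\alpha)\ge(J+1)(1+\alpha)$,
\[
\frac{h(J)}{1+\alpha}\ge\frac{J+1}{J+2-b}\ge\frac2{3-b}\ge\sqrt b .
\]
This proves \eqref{eq:last}.

Next, $(\alpha+\frac12)(1+\alpha)^2-4\alpha=\alpha^3+\frac52\alpha^2-2\alpha+\frac12>0$. Therefore
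\[
w(J)\le\frac\alpha{c(1+\alpha)^2}\le\frac{\alpha+\frac12}{4c}.
\]
For $s\in(j-1,j)$ with $1\le j\le J$, we conclude that
\[
\sum_{y=j}^Jw(y)\le\frac{J-j+\alpha+\frac12}{4c}=\frac{\widetilde M(0,s)}{4c}.
\]
For $s>J$ the left-hand side of \eqref{eq:tail} is zero.
\end{proof}

\begin{lemma}\label{lem:parabola}
$(\im Q)^2\le\gamma\,r^2\|f\|_L^2\re Q$.
\end{lemma}
\begin{proof}
By \eqref{eq:partition}, $Q=\iint M(x,y)\overline{f(y)}H(y)\dd\nu(y)\dd\varpi(x)$. If $H(y)$ is replaced by $H(x)$, this integral becomes $\int|H|^2\dd\varpi$. Thus
\[
Q=\int|H|^2\dd\varpi+\iint M(x,y)\overline{f(y)}\bigl(H(y)-H(x)\bigr)\dd\nu(y)\dd\varpi(x).
\]
The first term is real. By the Cauchy--Schwarz inequality,
\[
(\im Q)^2\le\iint M(x,y)h(y)^2|f(y)|^2\dd\nu(y)\dd\varpi(x)\ \iint M(x,y)\frac{|H(y)-H(x)|^2}{h(y)^2}\dd\nu(y)\dd\varpi(x).
\]
The first factor equals $r^2\|f\|_L^2$ by \eqref{eq:partition}. The second is at most $\frac\gamma4\int|H'|^2$ by Lemma~\ref{lem:hardy}, hence at most $\gamma\re Q$ by Lemma~\ref{lem:energy}.
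\end{proof}

\begin{lemma}\label{lem:strip}
$|\im Q|\le\frac12\ve(\gamma+1)\,r^2\|f\|_L^2$.
\end{lemma}
\begin{proof}
Only the antisymmetric part of $M$ contributes to $\im Q$, so
\[
|\im Q|\le\frac12\int|f(x)|^2\int|M(x,y)-M(y,x)|\dd\nu(y)\dd\nu(x).
\]
Fix $x$, and put $a=h(x)$ and $t=|x-y|$. The function $h$ is $r\ve$-Lipschitz and $u\mapsto u_+$ is convex and nondecreasing. Hence
\[
|M(x,y)-M(y,x)|\le g(t):=(a-t+r\ve t)_+-(a-t)_+ .
\]
On $[0,\infty)$ the function $g$ increases up to $g(a)=r\ve a$ and then decreases, and $2\int_0^\infty g=a^2r\ve/(1-r\ve)\le\ve\gamma a^2$. If $X=\Z$, inequality \eqref{eq:unimodal} on each half-line adds at most $2r\ve a=2\ve a^2/L(x)\le\ve a^2$. So the inner integral is at most $\ve(\gamma+1)r^2L(x)^2$.
\end{proof}

\subsection{The symbol of the cubic B-spline}

\begin{lemma}\label{lem:saddle}
Let $S_\ve$ be as in \eqref{eq:S}, and let $\xi=4\pi$, $s=\ve^{-1/10}$, $\theta=s\xi^2/\ve^2$. Then $\int_\R S_\ve^2e^{-\theta S_\ve}\dd\tau\to+\infty$ as $\ve\to0^+$.
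\end{lemma}
\begin{proof}
The integral is real because $S_\ve(-\tau)=\overline{S_\ve(\tau)}$. The function $S_0=\hat k=(\sin(\tau/4)/(\tau/4))^4$ is nonnegative and vanishes only at the points $\xi_j=j\xi$, $j\in\Z\setminus\{0\}$. We show that the main contribution comes from $\pm\xi$.

\emph{Large frequencies.} The fourth derivative of $k$ is a finite measure. Four integrations by parts give $|\partial_\ve^2S_\ve(\tau)|\le C\tau^{-2}$ for $|\ve|\le\frac12$ and $|\tau|\ge1$. Since $k$ is even, $S_{-\ve}=\overline{S_\ve}$, so $\re S_\ve$ is even in $\ve$. Thus $\re S_\ve\ge-C\ve^2\tau^{-2}$. It follows that $\theta\re S_\ve\ge-s$ for $|\tau|\ge\tau_0$, where $\tau_0>\xi$ does not depend on $\ve$.

\emph{Bounded frequencies.} For $|\tau|\le\tau_0$, the expansion $\psi_\ve(t)=t-\ve t^2/2+\ve^2t^3/3+O(\ve^3)$ gives
\[
S_\ve=\hat k+\frac{\ii\ve\tau}2\hat k''-\ve^2\Bigl(\frac\tau3\hat k'''+\frac{\tau^2}8\hat k''''\Bigr)+O(\ve^3).
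\]
Since $\hat k(\xi_j+\delta)=\delta^4/\xi_j^4+O(|\delta|^5)$, near each of the finitely many zeros involved we obtain
\begin{equation}\label{eq:local}
S_\ve(\xi_j+\delta)=\frac{\delta^4+6\ii\ve\xi_j\delta^2-3\ve^2\xi_j^2}{\xi_j^4}+O\bigl(|\delta|^5+\ve^{5/2}\bigr).
\end{equation}
In a fixed small neighborhood of $\xi_j$ this implies
\[
\theta\re S_\ve(\xi_j+\delta)\ge\frac{\theta\delta^4}{2\xi_j^4}-\frac{3s}{j^2}-o(1).
\]
For small $\ve$, the right-hand side is at least $-s$ if $|j|\ge2$. It is positive if $|j|=1$ and $|\delta|\ge2\sqrt{\ve\xi}$. Outside these neighborhoods, $\re S_\ve>0$ for $|\tau|\le\tau_0$ and small $\ve$.

So $\theta\re S_\ve\ge-s$ outside the two windows $|\tau\mp\xi|\le2\sqrt{\ve\xi}$. As $\int|S_\ve|^2$ is bounded uniformly in $\ve$, the complement of the windows contributes $O(e^s)$.

\emph{The two windows.} Put $\tau=\xi+u\sqrt{\ve\xi}$ with $|u|\le2$, and let $p(u)=u^4+6\ii u^2$. By \eqref{eq:local}, $S_\ve=(\ve/\xi)^2(p(u)-3+O(\sqrt\ve))$. Since $\re p\ge0$, the window around $\xi$ contributes
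\[
\ve^{9/2}\xi^{-7/2}e^{3s}\left(\int_{-2}^2(p(u)-3)^2e^{-sp(u)}\dd u+O(s\sqrt\ve)\right).
\]
Rotate the segment of integration by the angle $-\pi/16$. On the rotated segment and on the two connecting arcs, $\re p>0$ except at $u=0$. By Laplace's method, the integral equals $9e^{-\ii\pi/4}\sqrt{\pi/(6s)}\,(1+o(1))$. The error term is smaller, since $s\sqrt\ve=o(s^{-1/2})$. The window around $-\xi$ contributes the complex conjugate.

The whole integral is therefore at least $c_1\ve^{9/2}s^{-1/2}e^{3s}-Ce^s$ with $c_1>0$. Since $\ve=s^{-10}$, this tends to $+\infty$.
\end{proof}

\end{document}
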